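# The Global Attractor of the $n$-Intertwined SIS Model over Directed Graphs: An Order Polytope Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a weakly connected digraph, the $n$-intertwined susceptible-infected-susceptible (SIS) model may have many equilibria, and an outbreak may linger near several of them. We determine the global attractor of this model for every finite digraph with constant positive curing and infection rates. The attractor is homeomorphic to an explicit union of faces of the order polytope of the supercritical strongly connected components, and its flow is conjugate to an explicit one. The faces are selected by comparing the exponential growth rates of the components along directed paths; the basic reproduction numbers do not determine them. We obtain all heteroclinic connections, the dimension of the attractor, and a complete invariant for topological conjugacy of attractors. For a chain of $k$ supercritical components, the number of types is the $k$-th Catalan number, and they range from an arc to a $k$-simplex. No hyperbolicity or genericity is assumed. Finally, on a fixed network, as the initial infection tends to zero, the trajectory is approximated uniformly in time by a fixed continuous function of outputs of the linearized model, one for each supercritical component.

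## 1 Introduction

The $n$-intertwined Markov model [1], which has the form of the multi-group model of [2], is a standard mean-field description of SIS epidemics on networks. Over a strongly connected digraph, it has at most one endemic equilibrium. Khanafer, Başar, and Gharesifard [3] studied the model over weakly connected digraphs, viewed as cascades of strongly connected components (SCCs). They exhibited *weak* endemic states, at which part of the network is infected and the rest is healthy. They also identified the limit of the state when every SCC is initially infected.

This convergence need not be uniform in the initial condition. A small infection can take hold in one SCC, keep the network near a weak endemic state for a long time, and only later take hold in another. This raises a question that stability of equilibria does not answer: *which states can an arbitrarily small infection drive the network through, and which transitions between weak endemic states can occur?* The set of such states turns out to be the global attractor of the model. We describe this set and the flow on it.

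### Literature review

The equilibria are well understood. Delmas, Lefki, and Zitt [4] proved, in a setting that includes all finite digraphs, that they correspond to antichains of supercritical SCCs, and they found the basin of each one.

Nonconstant trajectories defined for all real times were studied by Keliger [5]. For a finite connected supercritical network with a symmetric contact kernel, and for some graphons, he proved that there is only one such trajectory up to time shift, and that all small outbreaks follow it. He also remarked that uniqueness fails for disconnected graphs. To our knowledge, these trajectories have not been classified over weakly connected digraphs.

Several of our tools have precedents.

- The comparison of growth rates along paths appears in the Frobenius–Victory theorem on nonnegative eigenvectors (see [6]) and in the theory of decomposable branching processes [7].
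- We construct trajectories by a Poincaré–Koenigs type limit, of the kind used in [8].
- We label a trajectory by its least linear majorant and the set where that majorant is infinite, following the idea behind Dynkin's theory of traces [9].
- The goal of classifying attractors by combinatorial data is modeled on work on scalar parabolic equations [10].

### Statement of Contributions

Our results hold for every finite digraph with constant positive curing and infection rates. Critical SCCs and equal growth rates are allowed.

First, we show that the global attractor is homeomorphic to an explicit union of faces of Stanley's order polytope [11], with an explicit flow (Theorem 1). The vertices are the equilibria found in [3,4], and the finite-network uniqueness theorem of [5] is the case of a single edge. We deduce which equilibria are connected, and a formula for the dimension.

Second, we give a necessary and sufficient combinatorial condition for two networks to have topologically conjugate attractors (Theorem 2). Networks with the same digraph, the same equilibria, and the same reproduction numbers can have attractors of different dimensions.

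Third, we extend the universality of small outbreaks in [5] to arbitrary digraphs, where one limiting curve no longer suffices (Theorem 3). This is a limit theorem for a fixed network, and we do not give a rate. We also compute the order in which the SCCs become endemic, and show that one measured node in each supercritical SCC determines the state on the attractor.

### Organization

Section 2 fixes notation, and Section 3 recalls the model. Section 4 determines the attractor. Section 5 treats outbreaks caused by small infections. Section 6 gives examples, and Section 7 concludes. Two lemmas on positive linear systems are proved in the Appendix.

## 2 Mathematical Preliminaries

Inequalities between vectors are entrywise. For an index set $H$, we write $x_H$ for the subvector of $x$, $X_H$ for the principal submatrix of $X$, and $\mathbf 1_H$ for the indicator vector. The interval $[0,\infty]$ has its usual compact topology, and $0\cdot\infty=0$. A nonnegative matrix with finite entries acts continuously on vectors with entries in $[0,\infty]$.

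### Matrix Theory

A square matrix $X$ is *Metzler* if $x_{ij}\ge0$ for $i\ne j$. In that case $e^{Xt}\ge0$ for $t\ge0$. Let $\mu(X)$ be the largest real part of an eigenvalue of $X$. If $X$ is Metzler and irreducible (we count $1\times1$ matrices as irreducible), then $\mu(X)$ has strictly positive right and left eigenvectors $r$ and $u$. With the normalization $u^Tr=1$, the Perron–Frobenius theorem [12] gives
$$
e^{(X-\mu(X)I)t}\to ru^T\qquad(t\to\infty). \tag{1}
$$

### Graph Theory

In a digraph, we write $j\rightsquigarrow i$ if $j=i$ or there is a directed path from $j$ to $i$. We use the same symbol for paths that start or end in a set of nodes. The SCCs are the classes of mutually reachable nodes. For distinct SCCs, we write $C\prec C'$ if $C\rightsquigarrow C'$, and say that $C'$ is *downstream* of $C$.

A set $H$ of nodes is *ancestral* if $j\rightsquigarrow H$ implies $j\in H$. For an SCC $C$, both $H_C:=\{j:j\rightsquigarrow C\}$ and $H_C\setminus C$ are ancestral.

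A subset $U$ of a finite poset $(S,\prec)$ is an *up-set* if $C\in U$ and $C\prec C'$ imply $C'\in U$. The smallest up-set containing $J$ is denoted by ${\uparrow}J$. The *order polytope* of $S$ is
$$
\mathcal O=\{z\in[0,1]^S:\ z_C\le z_{C'}\text{ whenever }C\prec C'\}.
$$
It has dimension $|S|$, and its vertices are the indicator vectors of the up-sets [11].

## 3 The $n$-Intertwined Markov Model

Consider a digraph on $n$ nodes with adjacency matrix $A\ge0$, where $a_{ji}>0$ if and only if $(j,i)$ is an edge. Self-loops are allowed. Let $B=\operatorname{diag}(\beta_i)$ and $D=\operatorname{diag}(\delta_i)$ contain the infection and curing rates, all positive. Put $W=A^TB$, $M=W-D$, and $P=\operatorname{diag}(p)$. The model is
$$
\dot p=\Phi(p):=Mp-PWp,\qquad p\in\Omega:=[0,1]^n. \tag{2}
$$
The cube $\Omega$ is forward invariant, and we denote the solution map by $\varphi_t$. On an ancestral set $H$, the vector $p_H$ obeys a closed system of the same form, and $(e^{Mt}x)_H=e^{M_Ht}x_H$.

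### 3.1 Comparison and Growth Rates

System (2) is cooperative, so the comparison principle applies [13]: if $q(t)\in\Omega$ is Lipschitz, $\dot q\le\Phi(q)$ almost everywhere, and $q(0)\le p$, then $q(t)\le\varphi_t(p)$ for $t\ge0$. In particular, $\varphi_t$ preserves order.

With $\omega=\max_i(W\mathbf 1)_i$, we have $(M-\omega I)p\le\Phi(p)\le Mp$ on $\Omega$. Therefore
$$
e^{-\omega t}e^{Mt}p\le\varphi_t(p)\le e^{Mt}p\qquad(t\ge0). \tag{3}
$$
For $t>0$, the entry $(e^{Mt})_{ij}$ is positive if and only if $j\rightsquigarrow i$.

The *growth rate* of an SCC $C$ is $\lambda_C=\mu(M_C)$. We call $C$ *supercritical* if $\lambda_C>0$, or equivalently if its reproduction number $\mathcal R_0^C$, the spectral radius of $D_C^{-1}W_C$, exceeds $1$. From now on, $S$ is the poset of supercritical SCCs. For the other SCCs we need the following known fact.

**Proposition 1** ([2], [3, Proposition 3]). *If $\lambda_C\le0$, then every trajectory in $[0,1]^C$ of the isolated system $\dot q=M_Cq-\operatorname{diag}(q)W_Cq$ converges to $0$.*

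Let $r_C,u_C\in\mathbb R^n$ be the right and left Perron vectors of $M_C$, extended by zero, with $u_C^Tr_C=1$. Since $M$ is Metzler,
$$
Mr_C\ge\lambda_Cr_C,\qquad u_C^TM\ge\lambda_Cu_C^T. \tag{4}
$$
Let $L$ be the matrix with rows $u_C^T$, $C\in S$, and let $\Lambda=\operatorname{diag}(\lambda_C)_{C\in S}$. The shape of the attractor will depend on the growth rates only through the up-sets
$$
F(C)={\uparrow}\{E\in S:\ C\prec E,\ \lambda_E\ge\lambda_C\},\qquad C\in S. \tag{5}
$$

### 3.2 The Global Attractor

A *complete trajectory* is a solution $p:\mathbb R\to\Omega$ of (2). The *global attractor* is the compact set
$$
\mathcal A=\bigcap_{t\ge0}\varphi_t(\Omega)=\{p(0):\ p\text{ is a complete trajectory}\}.
$$
It is the smallest closed set that attracts $\Omega$ uniformly. By uniqueness of solutions, each point of $\mathcal A$ is the value at time $0$ of exactly one complete trajectory. Thus $\varphi_t$ is a flow on $\mathcal A$, defined for all $t\in\mathbb R$.

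## 4 The Global Attractor over Arbitrary Digraphs

### 4.1 The Linear Profile of a Complete Trajectory

We first attach a linear Lyapunov-type function to each $C\in S$. Let
$$
V_C(p)=b_C\,u_C^Te^{M}p .
$$
Its coefficients are positive on $H_C$ and zero elsewhere. We can therefore fix $b_C>0$ so large that
$$
(Wp)_i\le\tfrac12\lambda_CV_C(p)\qquad\text{for all }i\in H_C,\ p\ge0. \tag{6}
$$
As long as $V_C$ is small, the linearized model has small *relative* error on $H_C$, however much time has elapsed.

**Lemma 1.** *Let $C\in S$, and let $p$ be a trajectory in $\Omega$ on $[s,t]$ with $V_C(p(t))\le1$. Then $V_C(p(s))\le e^{-\lambda_C(t-s)/2}V_C(p(t))$, and*
$$
p(t)\le e^{M(t-s)}p(s)\le e^{V_C(p(t))}\,p(t)\qquad\text{on }H_C. \tag{7}
$$

*Proof.* Write $V(\tau)=V_C(p(\tau))$. By (4) and (6), $\dot V\ge\lambda_CV(1-V/2)$. Hence, once $V$ exceeds $1$, it stays above $1$. It follows that $V\le1$ and $\dot V\ge\lambda_CV/2$ on $[s,t]$. This gives the first claim, as well as
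$$
\int_s^t\tfrac12\lambda_CV(\tau)\,d\tau\le V(t).
$$
On $H_C$, inequality (6) gives $\dot p\ge(M-\frac12\lambda_CVI)p$. Integrating yields the second inequality in (7). The first is (3). ∎

Let $p$ be a complete trajectory. By (3), $e^{M(t-s)}p(s)$ is nondecreasing as $s$ decreases. We define the *linear profile* of $p$ by
$$
x(t)=\lim_{s\to-\infty}e^{M(t-s)}p(s)\in[0,\infty]^n .
$$
Define $Y:\mathcal A\to[0,\infty]^S$ by $Y(p(0))=Lx(0)$, so that $Y(p(t))=Lx(t)$ for all $t$. We also set
$$
U(p)=\{C\in S:\ V_C(p(t))>1\text{ for all }t\},\qquad H(p)=\bigcup_{C\in S\setminus U(p)}H_C .
$$

**Lemma 2.** *Let $p$ be a complete trajectory with linear profile $x$.*

1. *If $C\in U(p)$, then $\inf_tp_i(t)>0$ whenever $C\rightsquigarrow i$, and $Y_C(p(t))=\infty$ for all $t$.*
2. *On $H=H(p)$, the profile is finite and solves $\dot x_H=M_Hx_H$. As $t\to-\infty$, we have $x_H(t)\to0$ and $p_H(t)\le x_H(t)\le(1+o(1))p_H(t)$.*
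3. *$U(p)$ is an up-set. Hence the supercritical SCCs contained in $H(p)$ are exactly those outside $U(p)$.*

*Proof.* (1) If $C\rightsquigarrow i$, row $i$ of $e^M$ is positive on $H_C$. By (3), $p_i(t)$ is at least a fixed positive multiple of $V_C(p(t-1))>1$. By (4), it follows that $u_C^Te^{M(t-s)}p(s)\ge e^{\lambda_C(t-s)}u_C^Tp(s)\to\infty$ as $s\to-\infty$.

(2) Let $C\in S\setminus U(p)$, and choose $t_0$ with $V_C(p(t_0))\le1$. By Lemma 1, $V_C(p(t))\to0$ as $t\to-\infty$. Letting $s\to-\infty$ in (7) gives $p(t)\le x(t)\le e^{V_C(p(t))}p(t)$ on $H_C$ for $t\le t_0$. The remaining claims follow from the identity $x(t)=e^{M(t-t')}x(t')$ for $t'\le t$.

(3) If $C\prec C'$ in $S$ and $C'\notin U(p)$, then $p_C(t)\to0$ as $t\to-\infty$, by (2). So $C\notin U(p)$, by (1). ∎

**Lemma 3.** *Suppose that $p^k\in\Omega$, $t_k\to\infty$, and $\varphi_{t_k}(p^k)\to\xi$. Then $\xi\in\mathcal A$ and $Le^{Mt_k}p^k\to Y(\xi)$ in $[0,\infty]^S$. Moreover, $Y$ is continuous.*

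*Proof.* The trajectories $q^k(t)=\varphi_{t+t_k}(p^k)$, $t\ge-t_k$, are uniformly bounded and uniformly Lipschitz. Every locally uniform limit of a subsequence is a complete trajectory with value $\xi$ at time $0$. Hence $\xi\in\mathcal A$, and $q^k$ converges to the unique such trajectory $p$.

Fix $C\in S$ and put $y_k=u_C^Te^{Mt_k}p^k$. For fixed $T>0$ and large $k$, (3) gives $y_k\ge u_C^Te^{MT}q^k(-T)$. Letting $k\to\infty$ and then $T\to\infty$, we obtain $\liminf y_k\ge Y_C(\xi)$. This suffices if $C\in U(p)$.

Otherwise, $V_C(p(-T))<1$ for large $T$. The row vector $u_C^Te^{MT}$ is supported on $H_C$, so for large $k$, (7) gives
$$
y_k\le e^{V_C(q^k(-T))}\,u_C^Te^{MT}q^k(-T).
$$
The same two limits yield $\limsup y_k\le Y_C(\xi)$.

Finally, let $\xi_k\to\xi$ in $\mathcal A$. Choose $t_k\ge k$ so that $Le^{Mt_k}\varphi_{-t_k}(\xi_k)$ is within $1/k$ of $Y(\xi_k)$, in a fixed metric on $[0,\infty]^S$. The first part, applied to $p^k=\varphi_{-t_k}(\xi_k)$, gives $Y(\xi_k)\to Y(\xi)$. ∎

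The next lemma shows that the SCCs outside $H(p)$ contribute no further freedom.

**Lemma 4.** *Let $p$ and $q$ be complete trajectories with $U(p)=U(q)$ whose linear profiles agree on $H=H(p)$. Then $p=q$.*

*Proof.* Fix $\theta\in(0,1)$. By Lemma 2(2), $\theta q_H(s)\le p_H(s)$ for all sufficiently negative $s$. Since $\theta\Phi(q)\le\Phi(\theta q)$, comparison on the ancestral set $H$ gives $\theta q_H\le p_H$ at all times. Letting $\theta\to1$ and exchanging $p$ and $q$, we get $p_H=q_H$.

We treat the remaining SCCs by induction along $\prec$. Let $C$ be an SCC outside $H$, and assume that $p=q$ on $H_C\setminus C$. By symmetry, it suffices to prove $q_C\le p_C$. There are two cases.

*(i) $\lambda_C\le0$.* Let $d=\max(q_C-p_C,0)$ entrywise. Where $d_i>0$, we use $q_i\ge d_i$ to obtain
$$
\dot d_i=-\delta_id_i+(1-q_i)(W(q-p))_i-d_i(Wp)_i\le-\delta_id_i+(1-d_i)(W_Cd)_i .
$$
At almost every time with $d_i=0$ we have $\dot d_i=0$, so the final bound holds there too. By comparison, for any $T>0$, the vector $d(t)$ is at most the state at time $T$ of the isolated system started from $\mathbf 1$. Letting $T\to\infty$, Proposition 1 gives $d(t)=0$.

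*(ii) $C\in U(p)$.* Each node of a supercritical SCC receives an edge from that SCC. By Lemma 2(1), there is therefore an $\eta>0$ with $p_i\ge\eta$ and $(Wp)_i\ge\eta$ for all $i\in C$ and all times. The function
$$
\theta(t)=\max\Big\{1,\ \max_{i\in C}\frac{q_i(t)}{p_i(t)}\Big\}
$$
is bounded and Lipschitz, and $q\le\theta p$ on $H_C$. At almost every time with $\theta>1$, an index $i$ attaining the maximum satisfies
$$
\frac{\dot\theta}{\theta}=\frac{1-q_i}{q_i}(Wq)_i-\frac{1-p_i}{p_i}(Wp)_i\le\frac{p_i-q_i}{p_i}(Wp)_i\le-\eta(\theta-1).
$$
Hence $\theta(t)-1\le e^{-\eta(t-s)}(\theta(s)-1)$ for $s\le t$. Letting $s\to-\infty$ gives $\theta\equiv1$. ∎

### 4.2 Parametrization of the Complete Trajectories

Our parameter space is the compact set
$$
\mathcal N=\{\alpha\in[0,\infty]^S:\ \alpha_C=0\text{ or }\alpha_{C'}=\infty,\text{ for all }C\in S,\ C'\in F(C)\}.
$$
For $\alpha\in[0,\infty]^S$, define $\bar\alpha_C=\infty$ if $\alpha_E=\infty$ for some $E\preceq C$, and $\bar\alpha_C=\alpha_C$ otherwise. We call $\alpha$ *normal* if $\bar\alpha=\alpha$. Note that $\alpha\in\mathcal N$ implies $\bar\alpha\in\mathcal N$.

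**Proposition 2.** *The map $Y$ is a homeomorphism onto its image. For each $\alpha\in\mathcal N$, the limit*
$$
\Theta(\alpha)=\lim_{k\to\infty}\varphi_k\Big(\sum_{C\in S}\min(\alpha_C,k)\,e^{-\lambda_Ck}\,r_C\Big) \tag{8}
$$
*exists. The map $\Theta:\mathcal N\to\mathcal A$ is continuous and onto, and $\Theta(\alpha)=\Theta(\alpha')$ if and only if $\bar\alpha=\bar\alpha'$. Furthermore,*
$$
\varphi_t(\Theta(\alpha))=\Theta(e^{\Lambda t}\alpha)\qquad(t\in\mathbb R). \tag{9}
$$

*Proof.* Let $v_E\in[0,\infty]^n$, $E\in S$, be the vectors of Lemma A.1 in the Appendix. Let $\Gamma$ be the $S\times S$ matrix with entries $\gamma_{CE}=u_C^Tv_E$. By that lemma,
$$
\gamma_{CC}=1,\qquad\gamma_{CE}>0\iff E\preceq C,\qquad\gamma_{CE}=\infty\iff C\in F(E).
$$

*Step 1: the action of $\Gamma$ on $\mathcal N$.* If $\alpha\in\mathcal N$ and $\gamma_{CE}=\infty$, then $\alpha_E=0$ or $\alpha_C=\infty$. Thus replacing the infinite entries of $\Gamma$ by $1$ does not change $\Gamma\alpha$. It follows that $\Gamma$ is continuous on $\mathcal N$, and that $(\Gamma\alpha)_C=\infty$ if and only if $\bar\alpha_C=\infty$. The finite entries of $\Gamma\alpha$ are obtained from the finite entries of $\bar\alpha$ by a triangular matrix with unit diagonal. Hence $\Gamma\alpha=\Gamma\alpha'$ if and only if $\bar\alpha=\bar\alpha'$.

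*Step 2: the parameter of a trajectory.* Let $p$ be a complete trajectory, and put $U=U(p)$. By Lemma 2 and Lemma A.2, its profile has the form
$$
x(t)=\sum_{C\in S\setminus U}\alpha_Ce^{\lambda_Ct}v_C\qquad\text{on }H(p), \tag{10}
$$
with $0\le\alpha_C<\infty$. If $\alpha_C>0$, then $v_C$ is finite on $H(p)$, which forces $F(C)\subseteq U$. Set $\alpha_C=\infty$ for $C\in U$. Then $\alpha$ is a normal element of $\mathcal N$, and
$$
Y(p(t))=\Gamma e^{\Lambda t}\alpha\qquad(t\in\mathbb R). \tag{11}
$$

*Step 3: injectivity.* By Step 1, $Y(p(0))$ determines $\alpha$. It therefore determines $U(p)$ and the profile (10), and so it determines $p$ by Lemma 4. Since $Y$ is continuous and $\mathcal A$ is compact, $Y$ is a homeomorphism onto its image.

*Step 4: existence.* Given $\alpha\in\mathcal N$, let $p^k$ be the initial condition in (8). It tends to $0$, so it lies in $\Omega$ for large $k$. By Lemma A.1,
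$$
e^{Mk}p^k=\sum_{C\in S}\min(\alpha_C,k)\,e^{(M-\lambda_CI)k}r_C
$$
increases to $\sum_C\alpha_Cv_C$. By Lemma 3, each limit point $\xi$ of $\varphi_k(p^k)$ lies in $\mathcal A$ and satisfies $Y(\xi)=\Gamma\alpha$. By Step 3, there is only one such point.

Thus (8) converges, and $\Theta=Y^{-1}\circ\Gamma$. The remaining claims follow from Step 1 and (11). ∎

### 4.3 A Polyhedral Description

For $z\in\mathcal O$, let $m_C(z)=\max\{z_E:E\in S,\ E\prec C\}$, with $\max\emptyset=0$. Define
$$
\mathcal K=\big\{z\in\mathcal O:\ z_C=m_C(z)\text{ or }z_{C'}=1,\text{ whenever }C\prec C'\text{ and }\lambda_C\le\lambda_{C'}\big\}. \tag{12}
$$
Equivalently, $z\in\mathcal K$ if $z_C>m_C(z)$ implies $z=1$ on $F(C)$. Each condition in (12) defines a union of faces of $\mathcal O$ containing all the vertices. Hence so does their intersection $\mathcal K$.

Define a continuous map $\zeta:[0,\infty]^S\to\mathcal O$, $\alpha\mapsto z$, recursively along $\prec$ by
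$$
1-z_C=\frac{1-m_C(z)}{1+\alpha_C}.
$$
Then $z_C=1$ if and only if $\bar\alpha_C=\infty$, and otherwise
$$
\alpha_C=\frac{z_C-m_C(z)}{1-z_C}. \tag{13}
$$
So $\zeta(\alpha)=\zeta(\bar\alpha)$, and $\zeta$ maps the normal vectors bijectively onto $\mathcal O$. The formula $\sigma_t(\zeta(\alpha))=\zeta(e^t\alpha)$ therefore defines a flow on $\mathcal O$, which depends only on the poset $S$.

**Theorem 1.** *For every finite digraph and all constant positive curing and infection rates, there is a homeomorphism $h:\mathcal K\to\mathcal A$ such that*
$$
h\circ\sigma_t=\varphi_t\circ h\qquad(t\in\mathbb R).
$$
*It maps the vertices of the order polytope onto the equilibria of (2).*

*Proof.* By (13), a normal vector $\alpha$ belongs to $\mathcal N$ if and only if $\zeta(\alpha)\in\mathcal K$. Hence $\zeta(\mathcal N)=\mathcal K$.

Write $\alpha^\lambda=(\alpha_C^{\lambda_C})_{C\in S}$. The map $\alpha\mapsto\alpha^\lambda$ is a homeomorphism of $\mathcal N$ that commutes with $\alpha\mapsto\bar\alpha$. By Proposition 2, the maps $\alpha\mapsto\zeta(\alpha)$ and $\alpha\mapsto\Theta(\alpha^\lambda)$ are continuous surjections from the compact space $\mathcal N$ onto $\mathcal K$ and $\mathcal A$, and they have the same fibers. Therefore
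$$
h(\zeta(\alpha)):=\Theta(\alpha^\lambda)
$$
defines a homeomorphism. The conjugacy follows from (9) and $(e^t\alpha)^\lambda=e^{\Lambda t}\alpha^\lambda$.

A normal vector is fixed under multiplication by $e^t$ for all $t$ exactly when it equals $\infty\cdot\mathbf 1_U$ for an up-set $U$. Its image under $\zeta$ is the vertex $\mathbf 1_U$. ∎

Write $p^U=h(\mathbf 1_U)$. By (3), (8), and Lemma 2(1), this equilibrium is positive exactly at the nodes reachable from $U$, in agreement with [4]. The SCCs that can start an outbreak at $p^U$ along a complete trajectory are those in
$$
N(U)=\{C\in S\setminus U:\ F(C)\subseteq U\}.
$$

**Corollary 1.**

1. *Every complete trajectory is nondecreasing in each coordinate and converges to equilibria as $t\to\pm\infty$.*
2. *The points of $\mathcal A$ whose trajectories tend to $p^U$ as $t\to-\infty$ form a set homeomorphic to $[0,\infty)^{N(U)}$.*
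3. *For distinct up-sets $U$ and $U'$, there is a complete trajectory from $p^U$ to $p^{U'}$ if and only if $U\subset U'$ and $F(C)\subseteq U$ for every minimal element $C$ of $U'\setminus U$.*
4. *$\dim\mathcal A=\max_U|N(U)|$, where $U$ ranges over the up-sets of $S$.*

*Proof.* Let $\alpha\in\mathcal N$ be normal, and put $U=\{C:\alpha_C=\infty\}$ and $J=\{C:0<\alpha_C<\infty\}$. By (8), $\Theta$ preserves order, so $\Theta(e^{\Lambda t}\alpha)$ is nondecreasing in $t$. By continuity of $\Theta$, it runs from $p^U$ to $p^{U\cup{\uparrow}J}$. This proves (1).

For fixed $U$, the only constraint on the finite entries of $\alpha$ is $J\subseteq N(U)$. These entries depend continuously on $\zeta(\alpha)$ by (13), which proves (2).

If $U'=U\cup{\uparrow}J$, then $J$ contains every minimal element of $U'\setminus U$. Conversely, if $U\subset U'$ and $J$ is the set of these minimal elements, then $U'=U\cup{\uparrow}J$. This proves (3).

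The sets in (2) correspond to the sets $\{z\in\mathcal K:z_C=1\iff C\in U\}$. These partition $\mathcal K$ into unions of relatively open faces, which gives (4). ∎

### 4.4 Classification up to Topological Conjugacy

The *connection digraph* has the equilibria as vertices. It has an edge from one equilibrium to another if a complete trajectory runs from the first to the second.

**Theorem 2.** *For two networks of the form (2), possibly of different sizes, the following statements are equivalent.*

1. *The flows on their global attractors are topologically conjugate.*
2. *Their connection digraphs are isomorphic.*
3. *There is an isomorphism $\pi:S\to S'$ of their posets of supercritical SCCs with $\pi(F(C))=F'(\pi(C))$ for all $C\in S$.*

*Proof.* The pair $(\mathcal K,\sigma)$ depends only on $(S,\prec,F)$, so (3) implies (1) by Theorem 1. Clearly (1) implies (2).

Assume (2), and identify equilibria with up-sets. By Corollary 1(3), every edge is a strict inclusion, and every inclusion of up-sets that differ by one element is an edge. Any inclusion $U\subset U'$ can be refined into such steps, by repeatedly adding a maximal element of the difference. Hence reachability in the connection digraph is inclusion, and the given isomorphism preserves inclusion in both directions.

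The sets ${\uparrow}\{C\}$ are exactly the up-sets that cover one and only one up-set. The isomorphism therefore sends ${\uparrow}\{C\}$ to ${\uparrow}\{\pi(C)\}$ for a poset isomorphism $\pi$. Since $C\in U$ if and only if ${\uparrow}\{C\}\subseteq U$, it sends each $U$ to $\pi(U)$. Finally, by Corollary 1(3), $F(C)$ is the smallest up-set with an edge to ${\uparrow}\{C\}$. This gives (3). ∎

**Remark 1.** For each SCC $C$, multiply the curing rates $\delta_i$ and the incoming weights $a_{ji}$ of the nodes $i\in C$ by a constant $\kappa_C>0$. This leaves $D^{-1}W$ unchanged, and with it all equilibria and reproduction numbers. It multiplies $\lambda_C$ by $\kappa_C$. Thus every positive vector $(\lambda_C)_{C\in S}$ occurs with the same equilibria and reproduction numbers. In the concave game of [3], the operation only rescales each player's objective function.

**Corollary 2.** *Let $k=|S|\ge1$.*

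1. *$\dim\mathcal A=k$ if and only if $\lambda_C>\lambda_{C'}$ whenever $C\prec C'$ in $S$. In that case $\mathcal K=\mathcal O$, and $\mathcal A$ is homeomorphic to a closed ball.*
2. *$\dim\mathcal A=1$ if and only if $S$ is a chain whose growth rates are nondecreasing downstream. In that case $\mathcal A$ is an arc through all $k+1$ equilibria.*
3. *Among networks for which $S$ is a chain of $k$ elements, the attractors fall into exactly $\frac1{k+1}\binom{2k}{k}$ conjugacy classes.*

*Proof.* (1) We have $N(U)=S$ if and only if $U=\emptyset$ and every $F(C)$ is empty. In that case (12) imposes no condition.

(2) If $C$ and $C'$ are incomparable, let $U$ consist of the elements of $S$ strictly downstream of either one. Then $C,C'\in N(U)$. If $S$ is a chain $C_1\prec\dots\prec C_k$ with rates $\lambda_1,\dots,\lambda_k$, and $\lambda_i>\lambda_{i+1}$ for some $i$, then $C_i,C_{i+1}\in N(\{C_j:j>i+1\})$. In both cases the dimension is at least $2$. In the remaining case, $N(\{C_j:j>i\})=\{C_i\}$ for each $i\ge1$, so $\mathcal K$ is a path.

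(3) For a chain, $F(C_i)=\{C_j:j\ge\nu(i)\}$, where $\nu(i)$ is the least $j>i$ with $\lambda_j\ge\lambda_i$, or $k+1$ if there is none. By Theorem 2 and Remark 1, the number of classes is the number $c_k$ of functions $\nu$ arising from positive sequences.

Let $l$ be the last index at which the sequence attains its maximum. Then $\nu(i)\le l$ for $i<l$, and $\nu(l)=k+1$, so $\nu$ determines $l$. The restrictions of $\nu$ to $i<l$ and to $i>l$ are the functions of the two subsequences, and these can be prescribed independently. Hence $c_k=\sum_{l=1}^kc_{l-1}c_{k-l}$ with $c_0=1$, which is the Catalan recursion. ∎

## 5 Outbreaks Caused by Small Infections

We begin by making precise the interpretation of $\mathcal A$ given in the Introduction. As in the input-to-state analysis of [3], let an external infection enter through
$$
\dot p=\Phi(p)+(I-P)c(t),\qquad c(t)\ge0. \tag{14}
$$
Let $\mathcal X_\epsilon$ be the closure of the set of states reachable from $p=0$ using piecewise continuous inputs with $\sup_t\|c(t)\|_2\le\epsilon$.

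**Proposition 3.** $\bigcap_{\epsilon>0}\mathcal X_\epsilon=\mathcal A$.

*Proof.* Let $\xi$ lie in the intersection. Then $\xi$ is a limit of endpoints of trajectories of (14) that start from $0$ and whose inputs tend to zero uniformly. Shift these trajectories to end at time $0$, and extend them to $\mathbb R$ with zero input. A subsequence converges locally uniformly to a complete trajectory of (2) through $\xi$.

Conversely, let $\xi\in\mathcal A$. By (8), $\xi=\lim\varphi_k(p^k)$ with $p^k\to0$. Put $q(t)=\varphi_t(p^k)$. On $[0,1]$, the function $tq(t)$ solves (14) with
$$
c_i=\frac{q_i\big(1-t(1-t)(Wq)_i\big)}{1-tq_i}.
$$
This input is nonnegative for large $k$, and it tends to zero uniformly. Switching it off at time $1$ brings the state to $\varphi_k(p^k)$ at time $k$. ∎

The linearized model $\dot x=Mx$ ceases to approximate (2) once the infection is no longer small. Nevertheless, its $|S|$ outputs $Lx$ continue to determine the nonlinear state.

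**Theorem 3.** *For each network of the form (2), there is a continuous map $\Psi:[0,\infty]^S\to\Omega$ such that the error*
$$
\Delta(t,p)=\big\|\varphi_t(p)-\Psi(Le^{Mt}p)\big\|_2
$$
*satisfies*
$$
\lim_{t\to\infty}\ \sup_{p\in\Omega}\Delta(t,p)=0\qquad\text{and}\qquad\lim_{p\to0,\ p\in\Omega}\ \sup_{t\ge0}\Delta(t,p)=0 .
$$

*Proof.* By Proposition 2 and Tietze's theorem, $Y^{-1}$ extends from the compact set $Y(\mathcal A)$ to a continuous map $\Psi$ into $\Omega$. Since $Y(0)=0$, we have $\Psi(0)=0$.

Let $t_k\to\infty$ and $p^k\in\Omega$. Along any subsequence on which $\varphi_{t_k}(p^k)$ converges to some $\xi$, Lemma 3 gives $\Psi(Le^{Mt_k}p^k)\to\Psi(Y(\xi))=\xi$. By compactness, $\Delta(t_k,p^k)\to0$. This proves the first limit.

On each bounded time interval, both terms in $\Delta$ tend to zero uniformly as $p\to0$. Together with the first limit, this proves the second. ∎

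As a consequence, a small outbreak climbs a staircase of equilibria, at times that can be computed explicitly.

**Corollary 3.** *Let $p^\epsilon\in\Omega$ be initial conditions such that, for each node $j$, either $p_j^\epsilon=\epsilon^{\theta_j+o(1)}$ as $\epsilon\to0$ with $0<\theta_j<\infty$, or $p_j^\epsilon=0$ and $\theta_j=\infty$. For $C\in S$, put*
$$
\tau_C=\min\{\theta_j/\lambda_E:\ E\in S,\ j\rightsquigarrow E,\ E\preceq C\}.
$$
*If $\tau\in(0,\infty)$ differs from every $\tau_C$, then $\varphi_{\tau\log(1/\epsilon)}(p^\epsilon)\to p^U$, where $U=\{C:\tau_C<\tau\}$.*

*Proof.* Put $t=\tau\log(1/\epsilon)$. Suppose that $\tau_C<\tau$, and let $(j,E)$ attain the minimum. The vector $e^Mp^\epsilon$ is at least a fixed positive multiple of $p_j^\epsilon r_E$, and $u_C^Te^Mr_E>0$. By (4), $u_C^Te^{Mt}p^\epsilon$ is at least a fixed positive multiple of $e^{\lambda_Et}p_j^\epsilon$, which tends to infinity.

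Suppose that $\tau_C>\tau$, and consider a node $j\rightsquigarrow C$ with $\theta_j<\infty$. The $j$-th entry of $u_C^Te^{Mt}$ depends only on the principal submatrix of $M$ on $\{i:j\rightsquigarrow i\rightsquigarrow C\}$. It is therefore $O(t^ne^{\ell t})$, where $\ell$ is the largest growth rate of an SCC in that set. Since $\ell\tau<\theta_j$, we obtain $u_C^Te^{Mt}p^\epsilon\to0$.

Thus $Le^{Mt}p^\epsilon\to\infty\cdot\mathbf 1_U=Y(p^U)$. The claim follows from Theorem 3, because $\Psi$ extends $Y^{-1}$. ∎

The state can also be recovered from measurements at $|S|$ nodes.

**Proposition 4.** *Let $Z$ consist of one arbitrarily chosen node from each supercritical SCC. Then $p\mapsto p_Z$ is injective on $\mathcal A$. Consequently, there is a continuous map $G:[0,1]^Z\to\Omega$ such that*
$$
\sup_{p\in\Omega}\big\|\varphi_t(p)-G(\varphi_t(p)_Z)\big\|_2\to0\qquad(t\to\infty).
$$

*Proof.* Let $p$ and $q$ be the complete trajectories with distinct normal parameters $\alpha$ and $\alpha'$. Choose $C\in S$ minimal with $\alpha_C\ne\alpha'_C$, say $\alpha_C<\alpha'_C$. By (8) and (9), $p=q$ on $H_C\setminus C$, and $d:=q_C-p_C\ge0$.

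By (11), $Y_C(p(0))<Y_C(q(0))$. Since $Y_C$ depends only on the past of the trajectory on $H_C$, we have $d(s)\ne0$ for some $s<0$. Moreover,
$$
\dot d_i=(1-q_i)(W_Cd)_i-\big(\delta_i+(Wp)_i\big)d_i,\qquad i\in C.
$$
The inequality $\dot q_i\le\omega-(\omega+\delta_i)q_i$ on $\mathbb R$ gives $q_i\le\omega/(\omega+\delta_i)<1$. Hence $\dot d\ge(\eta W_C-bI)d$ for some $\eta,b>0$. Since $C$ is strongly connected, every entry of $d(0)$ is positive. This proves injectivity.

Let $G$ be a continuous extension of the inverse map. The last claim holds because $\mathcal A$ attracts $\Omega$ uniformly. ∎

In the case of Corollary 2(1), no continuous measurement with fewer than $|S|$ real outputs is injective on $\mathcal A$, by invariance of domain.

## 6 Examples

**Two SCCs.** For $\kappa>0$, consider the cascade
$$
\dot p_1=\kappa\big(2(1-p_1)p_1-p_1\big),\qquad\dot p_2=(1-p_2)(p_1+2p_2)-p_2 .
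$$
Both reproduction numbers equal $2$, and the growth rates are $\kappa$ and $1$. For every $\kappa$, the equilibria are
$$
(0,0),\qquad\big(0,\tfrac12\big),\qquad\big(\tfrac12,\tfrac{1+\sqrt{17}}8\big).
$$
Their Jacobians have eigenvalues $\{\kappa,1\}$, $\{\kappa,-1\}$, and $\{-\kappa,-\sqrt{17}/2\}$, so all three are always hyperbolic.

For $\kappa\le1$, the attractor is an arc through the weak endemic state $(0,\frac12)$, and no complete trajectory joins the origin to the strictly positive equilibrium. For $\kappa>1$, it is a filled curvilinear triangle, and a continuum of orbits makes that connection. The dimension thus changes at $\kappa=1$, although no equilibrium moves or changes stability.

**Three SCCs in a chain.** This is the graph of the zoonosis example in [4], in which wild animals infect domestic animals, which infect humans. Suppose that all three SCCs are supercritical, and label each equilibrium by its number of infected SCCs. Formula (12) gives the five types of Corollary 2(3).

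| Growth rates, upstream first | Maximal faces of $\mathcal K$ | Attractor |
|---|---|---|
| $(1,2,3)$ | $01,\ 12,\ 23$ | arc |
| $(1,3,2)$ | $012,\ 23$ | triangle followed by an edge |
| $(2,1,3)$ | $01,\ 123$ | edge followed by a triangle |
| $(3,1,2)$ | $013,\ 123$ | two triangles with a common edge |
| $(3,2,1)$ | $0123$ | tetrahedron |

**Two layers.** Suppose that all relations in $S$ go from a first layer to a second, and that no growth rate in the first layer exceeds one in the second. Regard these relations as the edges of a bipartite graph. After replacing $z_C$ by $1-z_C$ on the second layer, $\mathcal K$ becomes the set of points of $[0,1]^S$ whose support is an independent set. The dimension of the attractor is then the independence number of the bipartite graph.

## 7 Conclusion

We have determined the global attractor of the $n$-intertwined Markov model with constant positive rates over every finite digraph, up to topological conjugacy. The order among the supercritical SCCs supplies a polytope, and comparisons of their growth rates select the faces that are present. This description yields all transitions between equilibria, the dimension of the attractor, and the limiting form of small outbreaks.

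Two questions remain open here. The first is the rate of convergence in Theorem 3, particularly when growth rates are equal along a path. The second is whether a similar description holds for time-varying networks, with Floquet or Lyapunov exponents in place of the growth rates.

## References

[1] P. Van Mieghem, J. Omic, and R. Kooij. Virus spread in networks. *IEEE/ACM Trans. Netw.*, 17:1–14, 2009.

[2] A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. *Math. Biosci.*, 28:221–236, 1976.

[3] A. Khanafer, T. Başar, and B. Gharesifard. Stability of epidemic models over directed graphs: A positive systems approach. arXiv:1407.6076, 2014.

[4] J.-F. Delmas, K. Lefki, and P.-A. Zitt. Infinite dimensional metapopulation SIS model with generalized incidence rate. arXiv:2408.00034, 2024.

[5] D. Keliger. Universality of SIS epidemics starting from small initial conditions. arXiv:2204.02092, 2022.

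[6] H. Schneider. The influence of the marked reduced graph of a nonnegative matrix on the Jordan form and on related properties: A survey. *Linear Algebra Appl.*, 84:161–189, 1986.

[7] H. Kesten and B. P. Stigum. Limit theorems for decomposable multi-dimensional Galton–Watson processes. *J. Math. Anal. Appl.*, 17:309–338, 1967.

[8] A. D. Barbour, P. Chigansky, and F. C. Klebaner. On the emergence of random initial conditions in fluid limits. *J. Appl. Probab.*, 53:1193–1205, 2016.

[9] E. B. Dynkin. *Diffusions, Superdiffusions and Partial Differential Equations*. AMS, 2002.

[10] B. Fiedler and C. Rocha. Orbit equivalence of global attractors of semilinear parabolic differential equations. *Trans. Amer. Math. Soc.*, 352:257–284, 2000.

[11] R. P. Stanley. Two poset polytopes. *Discrete Comput. Geom.*, 1:9–23, 1986.

[12] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. Academic Press, 1979.

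[13] H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.

## A Appendix

This Appendix proves the two facts about the linearized model that were used in Proposition 2. The first is a version of the Frobenius–Victory construction [6] in which infinite entries are retained.

**Lemma A.1.** *Let $C\in S$. The vector $y(T)=e^{(M-\lambda_CI)T}r_C$ is nondecreasing in $T\ge0$. Its limit $v_C\in[0,\infty]^n$ has the following properties.*

1. *$v_C=r_C$ on $C$, and $(v_C)_i>0$ if and only if $C\rightsquigarrow i$.*
2. *$(v_C)_i=\infty$ if and only if there is an SCC $E$ with $C\prec E$, $E\rightsquigarrow i$, and $\lambda_E\ge\lambda_C$.*

*Proof.* Monotonicity follows from (4). On $H_C$, the vector $r_C$ is an eigenvector of $M_{H_C}$ with eigenvalue $\lambda_C$, so $y=r_C$ there. For $T>0$, we have $y_i(T)>0$ exactly when $C\rightsquigarrow i$. This proves (1).

For (2), it remains to consider $i\notin C$ with $C\rightsquigarrow i$. The set $Z=\{j\notin C:C\rightsquigarrow j\rightsquigarrow i\}$ is a union of SCCs, and
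$$
\dot y_Z=(M_Z-\lambda_CI)y_Z+(Wr_C)_Z .
$$
If every SCC in $Z$ has growth rate less than $\lambda_C$, then $M_Z-\lambda_CI$ is Hurwitz, and $y_i$ is bounded.

Otherwise, choose an SCC $E\subseteq Z$ with $\lambda_E\ge\lambda_C$. Then
$$
\frac{d}{dT}\,u_E^Ty=(\lambda_E-\lambda_C)\,u_E^Ty+\sum_{l\in E,\ j\notin E}(u_E)_l\,w_{lj}\,y_j .
$$
Some edge enters $E$ from a node outside $E$ that is reachable from $C$. The last sum is therefore positive for $T>0$, and it is nondecreasing. Hence $u_E^Ty(T)\to\infty$. Since row $i$ of $e^M$ is positive on $E$, we conclude that $y_i(T+1)\to\infty$. ∎

**Lemma A.2.** *Let $H$ be ancestral. Suppose that $x:\mathbb R\to[0,\infty)^H$ solves $\dot x=M_Hx$ and tends to $0$ as $t\to-\infty$. Then*
$$
x(t)=\sum_{C\in S,\ C\subseteq H}\alpha_Ce^{\lambda_Ct}(v_C)_H
$$
*for some $\alpha_C\in[0,\infty)$, and $v_C$ is finite on $H$ whenever $\alpha_C>0$.*

*Proof.* All vectors below are restricted to $H$. We use induction on the number of SCCs on which $x$ is not identically zero. The claim is trivial if there are none.

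Otherwise, let $C$ be minimal among them. Then $\dot x_C=M_Cx_C$, so $u_C^Tx(t)=\alpha_Ce^{\lambda_Ct}$ with $\alpha_C>0$. The behavior at $-\infty$ forces $\lambda_C>0$. Since $x\ge0$ and $u_C$ is positive on $C$, the function $e^{-\lambda_Ct}x_C(t)$ is bounded on $\mathbb R$. Letting $T\to\infty$ in
$$
e^{-\lambda_Ct}x_C(t)=e^{(M_C-\lambda_CI)T}\,e^{-\lambda_C(t-T)}x_C(t-T)
$$
and using (1), we find that $x(t)=\alpha_Ce^{\lambda_Ct}r_C$ on $C$. Consequently,
$$
x(t)=e^{M_HT}x(t-T)\ge\alpha_Ce^{\lambda_Ct}\,e^{(M_H-\lambda_CI)T}r_C\qquad(T\ge0).
$$
Letting $T\to\infty$ gives $x(t)\ge\alpha_Ce^{\lambda_Ct}v_C$.

Thus $v_C$ is finite on $H$. As the finite limit of a trajectory of $\dot y=(M_H-\lambda_CI)y$, it satisfies $M_Hv_C=\lambda_Cv_C$. The difference $x(t)-\alpha_Ce^{\lambda_Ct}v_C$ therefore satisfies the hypotheses of the lemma. It vanishes on $C$ and on every SCC on which $x$ vanishes, so the induction hypothesis applies. ∎
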